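# On the exact price of an unknown horizon in stochastic bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to turn a bandit algorithm that is told its horizon into an anytime algorithm, while keeping both its worst-case regret $O(T^\gamma)$ and its instance-dependent regret $c(\nu)\ln T$. For every target exponent $\beta>\gamma\ge 1/2$, we give a black-box conversion with worst-case regret $O(T^\beta)$ that multiplies $c(\nu)$ by an explicit factor $L(\gamma,\beta)$ on every instance with a positive gap. We prove that this factor is optimal. It equals $1$ when no worst-case guarantee is required, whereas the known doubling trick loses a factor of $4$. It diverges as $\beta\downarrow\gamma$, and at $\beta=\gamma$ regret of order $\ln^2T$ can be unavoidable. This settles a question of Besson and Kaufmann for all possible conversions.

## 1 Introduction

In this paper we determine how much regret has to be given up when the horizon is hidden from a bandit algorithm. A bandit learner repeatedly pulls an arm and receives a random reward, and its regret is the reward it loses relative to the best arm. Good algorithms come with two guarantees. One is a worst-case bound such as $O(\sqrt T)$. The other is a bound $c(\nu)\ln T$ for each fixed environment $\nu$.

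Many algorithms for structured bandits and reinforcement learning take the horizon as an input, although a recommender system or a radio rarely knows how long it will run. The standard remedy is a doubling trick, which restarts the algorithm with growing horizons.

Besson and Kaufmann [2018] asked whether a single doubling trick can conserve both guarantees. They showed that geometric horizons conserve $T^\gamma$ but turn $\ln T$ into $\ln^2T$. Exponential horizons $T_{k+1}=T_k^\rho$ conserve $\ln T$ with a loss factor $\rho^2/(\rho-1)\ge4$, but their worst-case bound for these is only $T^{\rho\gamma}$. They left the exponential case unresolved, and regarded it as a good candidate for conserving both rates. Our objective is to find the best that any conversion can do.

Our starting point is the streaming algorithm UCB-LAM of Rathod [2021]. It carries a recommended arm from one block of pulls to the next, and squares the block length in every phase. The reason it can do so is that the recommendation is wrong with polynomially small probability, which pays for a polynomially longer phase. We use this idea to make up for a missing horizon instead of missing memory.

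For $1/2\le\gamma<\beta\le1$, put $\ln_+u=\max\{\ln u,0\}$ and

$$a=\frac{1-\beta}{1-\gamma},\qquad b=\frac\beta\gamma,\qquad \Phi_a(\rho)=\frac{a\rho+\ln_+\frac{\rho}{1+a\rho}}{\ln\rho},$$

$$L(\gamma,\beta)=\Lambda(a,b):=\min_{\rho>1,\ a\rho\le b}\Phi_a(\rho).\tag{1}$$

Our contributions:

- We give a black-box conversion with worst-case regret $O(T^\beta)$ and asymptotic regret $L(\gamma,\beta)\,c(\nu)\ln T$ (Theorem 4.5). Since $L(\gamma,1)=1$, the logarithmic constant on its own can be conserved exactly.
- We show that $L(\gamma,\beta)$ cannot be improved, even by an anytime algorithm designed for the particular class of environments (Theorem 5.4).
- We show that keeping the rate $O(T^\gamma)$ can force regret $\Omega(\ln^2T)$ (Theorem 5.5). Even among problems with finitely many arms, no conversion keeps this rate with a bounded loss (Theorem 5.6).

We first describe the model, then the conversion and the intuition behind it, and then the lower bounds.

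## 2 Related work

The stochastic bandit problem goes back to Robbins [1952], and Lai and Robbins [1985] found its optimal logarithmic constant. For unstructured arms, kl-UCB$^{++}$ [Ménard and Garivier, 2017] attains this constant together with the minimax rate when the horizon is known. Anytime counterparts have come from dedicated analyses [Degenne and Perchet, 2016; Garivier et al., 2022]. Garivier et al. name two obstacles to using a doubling trick: the two rates need different schedules, and restarting spoils the constant. For general decision problems, the instance-optimal algorithm T2C of Dong and Ma [2023] takes the horizon as an input.

The doubling trick appears in Auer et al. [1995]. Its squaring version is used by Auer and Ortner [2010] and Liau et al. [2018]. The bounds of Besson and Kaufmann [2018] are the best general ones we know of, and their lower bounds concern specific restart schedules. Salomon and Audibert [2011] separate known from unknown horizons for a different criterion, the tail of the regret.

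Several of our ingredients come from earlier work. UCB-LAM builds on UCB-M of Chaudhuri and Kalyanakrishnan [2020], which already carries a recommendation between blocks. Hadiji [2019] reuses the empirical distributions of past plays as extra arms, in order to adapt to smoothness. Shifting a geometric schedule at random is a standard device in online bidding [Chrobak et al., 2008]. Arms that serve only to reveal information appear in Russo and Van Roy [2018], and our changes of measure follow Lai and Robbins [1985].

## 3 Preliminaries

### 3.1 Model

There is a finite or countable set of arms. An environment $\nu$ assigns to each arm a distribution over observations, and every pull returns an independent observation. An observation contains a reward in $[0,1]$ and may contain other information. This covers structured bandits. With policies as arms, it also covers stochastic contextual bandits and episodic reinforcement learning.

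Let $\mu_i$ be the mean reward of arm $i$, and let $\Delta_i=\sup_k\mu_k-\mu_i$. A possibly randomized algorithm $\pi$ that pulls $I_1,I_2,\dots$ has regret

$$R_T(\pi,\nu)=E\sum_{t\le T}\Delta_{I_t}.$$

It is *anytime* if it does not depend on $T$. We call $\nu$ *separated* if there is $\Delta>0$ such that every nonzero $\Delta_i$ is at least $\Delta$. Every environment with finitely many arms is separated. Several arms may be optimal.

A *base family* is a sequence of algorithms $(A_n)_{n\ge1}$, where $A_n$ is meant for horizon $n$. Fix $\gamma\in[1/2,1)$ and write

$$r_n(\nu)=R_n(A_n,\nu),\qquad B(\nu)=\sup_n\frac{r_n(\nu)}{n^\gamma},\qquad c(\nu)=\limsup_{n\to\infty}\frac{r_n(\nu)}{\ln n}.$$

A *conversion* turns a base family into an anytime algorithm $\pi$. It has *exponent* $\beta$ and *loss* $\kappa$ if the following hold on every class of environments with $\sup_\nu B(\nu)<\infty$:

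- $\sup_\nu R_T(\pi,\nu)=O(T^\beta)$;
- $\limsup_TR_T(\pi,\nu)/\ln T\le\kappa\,c(\nu)$ for every separated $\nu$ in the class.

### 3.2 Simple regret

A *run of size* $y$ plays a fresh copy of $A_n$, with $n=\lceil e^y\rceil$, for $n$ rounds. It *recommends* the arm $J$ pulled in a uniformly random one of these rounds. This is the empirical distribution of plays of Bubeck et al. [2011]. Directly from the definition,

$$E[\Delta_J]=\frac{r_n(\nu)}n,\qquad\text{and}\qquad P(\Delta_J>0)\le\frac{r_n(\nu)}{n\Delta}\ \text{ if $\nu$ is separated.}\tag{2}$$

Our main theorems use only one outside result.

**Theorem 3.1** (Auer et al. [2002], Theorem 1 and its proof). *Run UCB1 on $k$ arms for $m$ rounds. An arm whose mean is $d>0$ below the best of these arms is pulled at most $8d^{-2}\ln m+5$ times in expectation.*

Splitting the arms at $d=\sqrt{8k\ln m/m}$ shows that the regret relative to the best of the $k$ arms is at most

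$$6\sqrt{km\ln m}+5k.\tag{3}$$

## 4 Anytime conversion algorithm

This section presents Algorithm 1, which we call DT-CR (doubling trick with carried recommendations), and bounds its regret.

### 4.1 Intuition behind DT-CR

On a fixed separated environment, a run of size $y$ costs about $c(\nu)y$. By (2), its recommendation is wrong with probability about $e^{-y}$. Over independent runs the costs add up, while the probabilities of being wrong multiply. We therefore keep a list of recent recommendations and play UCB1 on it. At time $t$, two things have to be ensured.

(a) The sizes of the runs behind the list add up to slightly more than $\ln t$. The list then misses every optimal arm with probability well below $1/t$.

(b) One of these runs has size between $a\ln t$ and $b\ln t$. The lower limit makes its recommendation $O(t^{\beta-1})$-optimal in the worst case. The upper limit keeps its own regret at $O(t^\beta)$.

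Requirement (b) is met by rare *main runs*, at times $t,t^\rho,t^{\rho^2},\dots$. Requirement (a) is met by small *confirmation runs*, which supply whatever the main runs have not.

### 4.2 Description of DT-CR

The parameters are $a\in[0,1)$ and $\rho>1$. Put

$$\theta=a\rho,\qquad\lambda=\max\Big\{\frac{\theta\rho}{\rho-1},\,1+\theta\Big\}.$$

Draw $U$ uniformly from $[0,1)$. Phase $w\ge1$ has $w$ sub-phases. For $0\le j\le w$ define

$$x_w=\rho^{w+U},\qquad \ell_w=\frac{x_{w+1}-x_w}{w},\qquad x_{w,j}=x_w+j\ell_w,\qquad \sigma_{w,j}=\max\{\lambda x_w,\,x_{w,j}\}.$$

Here $x_{w,j}$ is the logarithm of the time at which sub-phase $(w,j)$ is due to end. The number $\sigma_{w,j}$ is the total size we aim to have run by then.

> **Algorithm 1: DT-CR**
>
> **Input:** a base family $(A_n)$ and the parameters $a,\rho$.
>
> Draw $U$ and start with an empty list. For $w=1,2,\dots$:
>
> 1. Delete from the list the recommendations made in phases $v<w/4$.
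> 2. *Main run.* If $a>0$, perform a run of size $\theta x_w$ and add its recommendation to the list.
> 3. For $j=1,\dots,w$:
>    - *Confirmation run $(w,j)$.* Perform a run of size $\sigma_{w,j}-\sigma_{w,j-1}+\sqrt{x_w}$ and add its recommendation to the list.
>    - *Allocation.* Play a fresh copy of UCB1 on the arms in the list for as long as the current round number is less than $e^{x_{w,j}}$.

The algorithm needs neither $B(\nu)$ nor $c(\nu)$, and it never looks inside the base algorithms.

### 4.3 Preliminary arguments for regret analysis

Three facts are immediate from the description.

- Given $U$, the timetable is deterministic and the runs are independent.
- Every run after confirmation run $(w,j)$ starts in a round numbered at least $e^{x_{w,j}}$.
- The first $w$ phases contain at most $2w^2$ runs. So by time $T$ the algorithm has started $O((\ln\ln T)^2)$ runs and stored at most that many arms.

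Let $Y_{w,j}$ be the total size of all runs up to and including confirmation run $(w,j)$. Let $Y'_{w,j}$ count only those whose recommendations are then in the list.

**Lemma 4.1.** *For $1\le j\le w$, we have $Y_{w,j}\le\sigma_{w,j-1}+\ell_w+w^2\sqrt{x_w}$. If $w$ exceeds a constant depending only on $a$ and $\rho$, then also $Y'_{w,j}\ge x_{w,j}+\frac12\sqrt{x_w}$.*

**Splitting the regret.** Write $R_T=R^{(1)}_T+R^{(2)}_T$, where $R^{(1)}_T$ is incurred during runs and $R^{(2)}_T$ during allocation steps. The lower bound in Lemma 4.1 makes the allocation steps almost free.

**Lemma 4.2.** *If $\nu$ is separated and $c(\nu)<\infty$, then $\sup_TR^{(2)}_T<\infty$.*

The upper bound in Lemma 4.1, averaged over $U$, gives the cost of the runs.

**Lemma 4.3.** *If $c(\nu)<\infty$, then $\limsup_TR^{(1)}_T/\ln T\le\Phi_a(\rho)\,c(\nu)$.*

The error probability in (2) is useless when the gap is very small. In the worst case we rely on the latest main run instead.

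**Lemma 4.4.** *Let $a$ and $b$ be as in (1), and let $a\rho\le b$. Then $R_T\le C(1+B(\nu))T^\beta$ for all $\nu$ and $T$, where $C$ depends only on $\gamma,\beta,\rho$.*

The four lemmas are proved in Appendix A.

**Theorem 4.5 (Main result).** *Let $1/2\le\gamma<\beta\le1$, and let $\pi$ be DT-CR with a value of $\rho$ attaining the minimum in (1). For every base family, every environment $\nu$ and every $T$,*

$$R_T(\pi,\nu)\le C_{\gamma,\beta}\,(1+B(\nu))\,T^\beta .$$

*If $\nu$ is separated, then also*

$$\limsup_{T\to\infty}\frac{R_T(\pi,\nu)}{\ln T}\le L(\gamma,\beta)\,c(\nu).$$

*Proof.* The first bound is Lemma 4.4. The second is trivial if $c(\nu)=\infty$, and otherwise follows by adding Lemmas 4.2 and 4.3. ∎

Since $\Phi_0\equiv1$, the choice $a=0$, $\rho=2$ gives a conversion without loss.

**Corollary 4.6.** *For every base family there is an anytime algorithm $\pi$ with $\limsup_TR_T(\pi,\nu)/\ln T\le c(\nu)$ on every separated environment.*

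For example, wherever T2C [Dong and Ma, 2023] is asymptotically instance-optimal, DT-CR applied to it is both anytime and asymptotically instance-optimal.

## 5 Lower bounds

We now show that the price paid by DT-CR is necessary. The bounds in this section apply to all anytime algorithms, whether or not they use the base family.

### 5.1 Description of the hard class

The class $\mathcal M_\gamma$ has a *default* arm $0$, *candidate* arms $s=1,2,\dots$, and *probes* $p_1,p_2,\dots$. The default arm always pays $1/2$, and the probes always pay $1/4$. Candidates pay Bernoulli$(1/4)$ rewards unless stated otherwise.

With probability $1/y$, a pull of $p_y$ also returns a *report of level $y$*. A report either reads "clear" or names a candidate. There are three kinds of environment.

- In $\nu_0$, all reports are clear.
- In $\nu_s$, candidate $s$ is Bernoulli$(3/4)$. A report of level $y$ is clear with probability $e^{-y}$, and otherwise names $s$.
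- In $\nu_{s,\tau,\delta}$, where $\tau\ge2$ is an integer and $0<\delta\le1/4$, candidate $s$ is Bernoulli$(1/2+\delta)$. Each pull of the default arm names $s$ with probability $1/\tau$. A report of level $y$ names $s$ if
$$\delta\min\{\tau,e^y\}>e^{\gamma y},\tag{4}$$
and is clear otherwise.

The default arm gives no signal in $\nu_0$ or $\nu_s$. All these environments are separated, and in $\nu_0$ every arm other than the default has gap $1/4$. Condition (4) says that a level-$y$ report names the better arm just when a learner with horizon $e^y$ cannot afford to wait for the default arm to name it.

The signals are only a convenience. They take countably many values and come from arms with a constant reward $m$. Replace that reward by $m\pm\xi$, with a fair sign and with $\xi\in(0,1/4)$ encoding the signal. This gives an equivalent problem in which only rewards are observed.

The base algorithm $A_n$ sets $y=\lfloor\ln n\rfloor+1$. It pulls $p_y$ until it receives a report of level $y$, and then pulls the default arm. As soon as a candidate is named, it switches to that candidate for good.

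**Lemma 5.1.** *This family has $B(\nu)\le4$ and $c(\nu)\le1/2$ for all $\nu\in\mathcal M_\gamma$. Moreover $c(\nu_0)=1/4$.*

### 5.2 Preliminary arguments for the lower bounds

Fix an anytime algorithm $\pi$, and write $P_0$ and $E_0$ for probability and expectation under $\nu_0$. Let $S_t$ be the sum of the levels of the reports received in the first $t$ rounds. Each pull of a probe adds $1$ to this sum in conditional expectation, and costs $1/4$ under $\nu_0$. Hence

$$E_0[S_t]\le4R_t(\pi,\nu_0).\tag{5}$$

The next lemma shows that requirements (a) and (b) of Section 4.1 are forced on $\pi$.

**Lemma 5.2.** *Suppose $R_t(\pi,\nu_0)\le D\ln t$ for all large $t$. Let $0<\varepsilon<1/2$ and let $M$ be a positive integer.*

*(i) If $R_t(\pi,\nu_s)\le t^{o(1)}$ for each $s\le M$, then*

$$\limsup_t P_0\big(S_t\le(1-2\varepsilon)\ln t\big)\le\frac{4D}{M\varepsilon}.$$

*(ii) Suppose $\sup_\nu R_t(\pi,\nu)=O(t^\beta)$ and $\beta'=\beta+2\varepsilon<1$. Put $a'=\frac{1-\beta'}{1-\gamma}$ and $b'=\frac{\beta'}\gamma$. Then*

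$$\limsup_t P_0\big(\text{no report with level in }(a'\ln t,\,b'\ln t)\text{ arrives by round }t\big)\le\frac{4D}{M\varepsilon}.$$

It remains to find the cheapest way of meeting these requirements at all times. This is a deterministic question. We average over $\ln\ln t$, so that the answer also applies to randomized algorithms. Define

$$\Lambda_0(a,b)=\min_{1<\rho\le b/a}\frac{a\rho}{\ln\rho}.$$

Both $\Lambda_0$ and $\Lambda$ are continuous on $\{0<a<b\}$. Indeed, the functions being minimized are jointly continuous and tend to infinity as $\rho\downarrow1$, locally uniformly in $a$.

**Lemma 5.3.** *Let $0<a<1<b$, let $X,H>0$, and put $X'=Xe^H$. Take finitely many pairs $(x_i,y_i)$ with distinct $x_i$ and with $y_i>0$. Put*

$$S(x)=\sum_{x_i\le x}y_i,\qquad F=\int_X^{X'}\frac{S(x)}{x^2}\,dx+\frac{S(X')}{X'}.$$

*Suppose that for every $x\in[X,X']$ some pair has $x_i\le x$ and $ax\le y_i\le bx$. Then there is a constant $C(a,b)$ such that:*

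*(i) $F\ge\Lambda_0(a,b)H-C(a,b)$.*

*(ii) If also $S(x)\ge x$ on $[X,X']$, then $F\ge\Lambda(a,b)H-C(a,b)$.*

The three lemmas are proved in Appendix B.

### 5.3 Optimality of DT-CR

**Theorem 5.4.** *Let $\gamma<\beta\le1$. Suppose an anytime algorithm $\pi$ has worst-case regret $O(T^\beta)$ on $\mathcal M_\gamma$, and regret at most $T^{o(1)}$ on each fixed member of the class. Then*

$$\limsup_{T\to\infty}\frac{R_T(\pi,\nu_0)}{\ln T}\ge L(\gamma,\beta)\,c(\nu_0).$$

*Consequently, the least possible loss of a conversion with exponent $\beta$ is exactly $L(\gamma,\beta)$.*

*Proof.* Let $\kappa=\limsup_T4R_T(\pi,\nu_0)/\ln T$, which we may assume is finite. Since $M$ is arbitrary, the probabilities in Lemma 5.2 tend to zero. If $\beta=1$, then Lemma 5.2(i) and (5) give $\kappa\ge1$, as required.

Let $\beta<1$, and fix $H>0$ and a small $\varepsilon>0$. Associate the pair $(\ln t,y)$ with each report of level $y$ received in round $t$, and define $S$ and $F$ as in Lemma 5.3. By (5),

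$$E_0[F]\le(\kappa+o(1))(H+1)\qquad\text{as }X\to\infty.\tag{6}$$

Consider the times

$$t_k=\big\lfloor\exp(X(1+\varepsilon)^k)\big\rfloor,\qquad0\le k\le H/\ln(1+\varepsilon).\tag{7}$$

Their number does not depend on $X$. For large $X$, every $x\in[X,X']$ satisfies $\ln t_k\le x\le(1+2\varepsilon)\ln t_k$ for some $k$.

Put $\eta=(1-2\varepsilon)/(1+2\varepsilon)$ and apply Lemma 5.2 at each $t_k$. With probability $1-o(1)$, the following hold for all $x\in[X,X']$:

- $S(x)\ge\eta x$;
- some pair has $x_i\le x$ and $a'x/(1+2\varepsilon)\le y_i\le b'x$.

On this event, the pairs $(x_i,y_i/\eta)$ satisfy the hypotheses of Lemma 5.3(ii) with $a''=a'/(1-2\varepsilon)$ and $b''=b'/\eta$. Here $a''<1$ for small $\varepsilon$. Since $F\ge0$ always, comparison with (6) gives

$$\kappa(H+1)\ge\eta\big(\Lambda(a'',b'')H-C(a'',b'')\big).$$

Letting $H\to\infty$ and then $\varepsilon\to0$ yields $\kappa\ge L(\gamma,\beta)$.

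By Lemma 5.1, any conversion with exponent $\beta$ and finite loss produces an algorithm that satisfies the hypotheses. Theorem 4.5 gives the matching upper bound. ∎

### 5.4 Conserving the worst-case rate

**Theorem 5.5.** *Let $G(T)\ge2$ be nondecreasing, with $G(T)=T^{o(1)}$. Suppose an anytime algorithm satisfies $R_T(\pi,\nu)\le G(T)T^\gamma$ for all $T$ and all $\nu\in\mathcal M_\gamma$. Then*

$$R_T(\pi,\nu_0)=\Omega\Big(\frac{\ln^2T}{\ln G(T)}\Big).$$

The proof is in Appendix B. For constant $G$, the theorem shows that the $\ln^2T$ regret of the geometric doubling trick is optimal among all conversions with exponent $\gamma$. Allowing polylogarithmic factors in the worst case saves at most a factor of order $\ln\ln T$.

### 5.5 Finitely many arms

**Theorem 5.6.** *Let $\gamma<\beta<1$, let $a,b$ be as in (1), and let $0<\kappa<\Lambda_0(a,b)$. There are a class with finitely many arms, a member $\nu_0$, and a base family satisfying the bounds of Lemma 5.1, with the following property. Every anytime algorithm with worst-case regret $O(T^\beta)$ on the class has*

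$$\limsup_{T\to\infty}\frac{R_T(\pi,\nu_0)}{\ln T}\ge\kappa\,c(\nu_0).$$

The proof is in Appendix B. We have $\Lambda_0(a,b)=L(\gamma,\beta)$ whenever $\min\{e,b/a\}\le1/(1-a)$, because the $\ln_+$ term then vanishes at the minimizer defining $\Lambda_0$. For $\gamma=1/2$ this includes all $\beta\le1/\sqrt2$, where

$$L(1/2,\beta)=\frac{2\beta}{\ln\frac{\beta}{1-\beta}}.$$

Moreover, $\Lambda_0(a,b)\to\infty$ as $\beta\downarrow\gamma$. So any conversion whose loss is bounded over all finite-armed problems must strictly increase the worst-case exponent on one of them. This applies in particular to every exponential doubling trick.

## 6 Numerical comparison

The table compares the proved loss factors for base algorithms with $O(\sqrt n)$ worst-case regret. The entries are evaluations of the formulas. To reach exponent $\beta$, the exponential doubling trick is tuned with $\rho=2\beta$, and its loss bound is then $4\beta^2/(2\beta-1)$.

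| Exponent $\beta$ | 0.55 | 0.6 | 2/3 | 3/4 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Besson and Kaufmann [2018] | 12.1 | 7.2 | 5.33 | 4.5 | 4.05 | 4 |
| DT-CR (optimal) | 5.48 | 2.96 | 1.92 | 1.44 | 1.09 | 1 |
| Best $\rho$ for DT-CR | 1.22 | 1.5 | 2 | 2 | 1.73 | any |

Squaring, the schedule used in UCB-LAM, is the optimal choice at both $\beta=2/3$ and $\beta=3/4$.

## 7 Conclusion

We have found the exact trade-off between the worst-case exponent and the logarithmic constant when the horizon is removed from an arbitrary stochastic bandit algorithm. Each of the two can be conserved on its own, but in general not both.

Our lower bounds use structured classes. Particular classes, such as unstructured bandits, do admit anytime algorithms that keep both guarantees. We leave open the best loss on environments that are not separated, and the best loss for finitely many arms in the range where $\Lambda_0<\Lambda$.

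## Appendix

## A Proofs for Section 4

All estimates below are uniform in $U$. We use $\rho^w\le x_w<\rho^{w+1}$ throughout. A run interrupted at time $T$ has no more regret than the complete run.

**Proof of Lemma 4.1.** Since $\lambda\ge1$, we have $\sigma_{w,0}=\lambda x_w$. For $w\ge2$ we have $\sigma_{w-1,w-1}=\max\{\lambda/\rho,1\}x_w$, and we define $\sigma_{0,0}$ by the same formula with $w=1$. By the definition of $\lambda$,

$$\sigma_{w,0}-\sigma_{w-1,w-1}=\min\{\lambda(1-1/\rho),\,\lambda-1\}\,x_w=\theta x_w .$$

The sizes therefore telescope. The runs from the start of phase $v$ through confirmation run $(w,j)$ have total size $\sigma_{w,j}-\sigma_{v-1,v-1}$, plus one square-root term for each confirmation run.

Take $v=1$. There are at most $w^2$ square-root terms, each at most $\sqrt{x_w}$. Also $\sigma_{w,j}\le\sigma_{w,j-1}+\ell_w$. This gives the first claim.

Now take $v=\lceil w/4\rceil$ and keep only the last square-root term. Then

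$$Y'_{w,j}\ge x_{w,j}-\lambda x_v+\sqrt{x_w}.$$

For large $w$ we have $\lambda x_v\le\lambda\rho^{w/4+2}\le\frac12\rho^{w/2}\le\frac12\sqrt{x_w}$, which gives the second claim. ∎

**Proof of Lemma 4.2.** Constants here may depend on $\nu$ and on the base family. By (2) and $c(\nu)<\infty$, there is $D\ge1$ such that a run of size $y\ge0$ recommends a suboptimal arm with probability at most $D(1+y)e^{-y}$. Every run in the first $w$ phases has size $O(x_w)$. For such a run this probability is at most $e^{O(w)-y}$.

Condition on $U$, and consider the allocation step of sub-phase $(w,j)$ for large $w$. It lasts at most $e^{x_{w,j}}$ rounds.

*Case 1: the list contains no optimal arm.* By independence and Lemma 4.1, this has probability at most

$$\exp\big(O(w^3)-Y'_{w,j}\big)\le\exp\big(O(w^3)-x_{w,j}-\tfrac12\sqrt{x_w}\big).$$

So this case contributes at most $\exp(O(w^3)-\frac12\rho^{w/2})$ to the regret.

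*Case 2: the list contains an optimal arm.* Given the list, Theorem 3.1 bounds the regret by $8x_{w+1}/\Delta+5$ times the number of suboptimal arms in the list. For large $w$, every run behind the list has size at least $\sqrt{x_{\lceil w/4\rceil}}\ge\rho^{w/8}$. This includes the main runs, which are performed only when $\theta>0$. The expected number of suboptimal arms in the list is thus at most $2w^2\exp(O(w)-\rho^{w/8})$. So this case contributes at most $\exp(O(w)-\rho^{w/8})$.

Both bounds are summable over $w$ and $j\le w$. The finitely many early phases contain a bounded number of allocation rounds. ∎

**Proof of Lemma 4.3.** Fix $\varepsilon>0$. There is $D_\varepsilon$ such that every run of size $y\ge0$ has regret at most $(c(\nu)+\varepsilon)y+D_\varepsilon$.

Let $x=\ln T\ge\rho^2$. Given $U$, choose $(w,j)$ with $x_{w,j-1}\le x<x_{w,j}$. No run after confirmation run $(w,j)$ has started by time $T$. Also $w=\log_\rho x+O(1)$, so $\ell_w$ and $w^2\sqrt{x_w}$ are both $o(x)$. By Lemma 4.1, the conditional regret of the runs is at most

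$$(c(\nu)+\varepsilon)Y_{w,j}+2w^2D_\varepsilon\le(c(\nu)+\varepsilon)\max\{\lambda x_w,x\}+o(x).$$

We have $x_w=x\rho^{-V}$, where $V$ is the fractional part of $\log_\rho x-U$. This $V$ is uniform on $[0,1)$. It remains to show that

$$\int_0^1\max\{\lambda\rho^{-v},1\}\,dv=\Phi_a(\rho).$$

If $\theta\ge\rho-1$, then $\lambda=\theta\rho/(\rho-1)\ge\rho$. The integral equals $\lambda(1-1/\rho)/\ln\rho=\theta/\ln\rho$.

If $\theta<\rho-1$, then $\lambda=1+\theta<\rho$. Splitting the integral at $v=\log_\rho\lambda$ gives

$$\frac{\lambda-1+\ln(\rho/\lambda)}{\ln\rho}=\frac{\theta+\ln\frac\rho{1+\theta}}{\ln\rho}.$$

In both cases the value is $\Phi_a(\rho)$. Finally, let $\varepsilon\to0$. ∎

**Proof of Lemma 4.4.** The claim is trivial if $\beta=1$ or $\ln T<\rho^2$, so assume otherwise. Write $B=B(\nu)$ and condition on $U$. Let $W$ satisfy $x_W\le\ln T<x_{W+1}$. Only phases $w\le W$ have started by time $T$, and $W\le\log_\rho\ln T$. Since $x_{w+1}-x_w\ge\rho-1$,

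$$\sum_{w\le W}e^{\beta x_w}=O(T^\beta).\tag{8}$$

*Step 1: the runs.* We have $\gamma\theta\le\gamma b=\beta$. So the main run of phase $w$ costs at most $B(2e^{\theta x_w})^\gamma\le2Be^{\beta x_w}$. The confirmation runs of that phase together cost at most $2Bw\,e^{\ell_w+\sqrt{x_w}}$. This is $O(Be^{\beta x_w})$, because $\ln w+\ell_w+\sqrt{x_w}=o(x_w)$. By (8), $R_T^{(1)}=O(BT^\beta)$.

*Step 2: the allocation steps.* Let $J_w$ be the recommendation of the main run of phase $w$. It is in the list during all allocation steps of that phase. By (2),

$$E[\Delta_{J_w}]\le Be^{-(1-\gamma)\theta x_w}=Be^{-(1-\beta)x_{w+1}}.$$

Let $m_w$ be the number of allocation rounds of phase $w$ up to time $T$. It is deterministic given $U$, and $m_w\le\min\{T,e^{x_{w+1}}\}$. Playing the best arm of the list in these rounds would cost at most $m_wE[\Delta_{J_w}]\le Bm_w^\beta$. By (8),

$$\sum_{w\le W}m_w^\beta\le T^\beta+\sum_{w<W}e^{\beta x_{w+1}}=O(T^\beta).$$

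It remains to add the regret of UCB1 relative to the best arm of the list. There are at most $W^2$ copies of UCB1, each with at most $2W^2$ arms. By (3) they add $O(W^3\sqrt{T\ln T}+W^4)$, which is $O(T^\beta)$ because $\beta>1/2$. ∎

## B Proofs for Section 5

**Proof of Lemma 5.1.** Note that $n\le e^y\le en$ and $y\le1+\ln n\le2n^\gamma$. In expectation the probe is pulled at most $y$ times, which costs at most $y/2$. A named candidate is always optimal.

Under $\nu_0$ the regret is $\frac y4(1-(1-1/y)^n)$, so $c(\nu_0)=1/4$.

Under $\nu_s$ the default arm is used only after a clear report, which adds at most $ne^{-y}/4\le1/4$.

Under $\nu_{s,\tau,\delta}$ the default arm is used only if (4) fails. It then adds at most $\delta\min\{\tau,n\}$. This is at most $e^{\gamma y}\le en^\gamma$, and it is also at most the constant $\delta\tau$. The bounds on $B$ and $c$ follow. ∎

**Change of measure.** Let $N_s$ be the number of pulls of candidate $s$ in the first $t\ge2$ rounds. There are countably many histories of $t$ rounds. Let $h$ be one with $P_0(h)>0$. The factors that the algorithm contributes to the probability of $h$ are the same in every environment.

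Relative to $\nu_0$, each pull of $s$ has likelihood ratio at least $1/3$. Under $\nu_s$, a clear report of level $y$ has ratio $e^{-y}$. Therefore

$$P_{\nu_s}(h)\ge3^{-N_s}e^{-S_t}P_0(h).\tag{9}$$

Under $\nu_{s,t,\delta}$, the silence of the default arm has total ratio at least $(1-1/t)^t\ge1/4$. So if $h$ contains no report whose level satisfies (4) with $\tau=t$, then

$$P_{\nu_{s,t,\delta}}(h)\ge\tfrac14\,3^{-N_s}P_0(h).\tag{10}$$

**Proof of Lemma 5.2.** We have $E_0\sum_sN_s\le4D\ln t$ for large $t$. By Markov's inequality,

$$P_0(N_s>\varepsilon\ln t\text{ for all }s\le M)\le\frac{4D}{M\varepsilon}.$$

It therefore suffices to fix $s\le M$ and show that the event in question, intersected with $\{N_s\le\varepsilon\ln t\}$, has probability tending to zero. Call this intersection $Q$. On $Q$ we have $3^{N_s}\le t^{1.1\varepsilon}$ and $N_s\le t/2$.

(i) Under $\nu_s$, every arm other than $s$ has gap at least $1/4$. Hence $P_{\nu_s}(Q)\le8R_t(\pi,\nu_s)/t$. By (9),

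$$P_0(Q)\le t^{1-2\varepsilon+1.1\varepsilon}P_{\nu_s}(Q)\le8t^{-0.9\varepsilon}R_t(\pi,\nu_s)\to0.$$

(ii) Take $\tau=t$ and $\delta=t^{\beta'-1}$, which is at most $1/4$ for large $t$. Condition (4) becomes $a'\ln t<y<b'\ln t$. Under $\nu_{s,t,\delta}$, every arm other than $s$ has gap at least $\delta$. By (10),

$$P_0(Q)\le4t^{1.1\varepsilon}\cdot\frac{2R_t(\pi,\nu_{s,t,\delta})}{\delta t}=O(t^{1.1\varepsilon+\beta-\beta'})\to0.\qquad∎$$

**Proof of Lemma 5.3.** Put $u=S(X)/X$. The hypothesis at $x=X$ gives $u\ge a$. Call a pair *new* if $X<x_i\le X'$, and for such a pair put $\theta_i=y_i/x_i$. Integrating term by term gives

$$F=u+\sum_{\text{new}}\theta_i.$$

*Step 1: covering.* Say that a pair *serves* $x$ if $x_i\le x$ and $ax\le y_i\le bx$. We measure length by $dx/x$.

Pairs with $x_i\le X$ have $y_i\le uX$, so they serve only points $x\le uX/a$. A new pair with $\theta_i\le a$ serves at most one point. A new pair with $\theta_i>a$ serves an interval of length

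$$h_i=\ln\frac{\min\{\theta_i,b\}}a\le\ln\frac ba .$$

Let $N$ be the number of pairs of this last kind. Every point of $[X,X']$ is served, so

$$\sum h_i\ge H':=H-\ln(u/a).$$

*Step 2: convexity.* Suppose $H'>0$. Then $N\ge1$, and $\rho=e^{H'/N}$ lies in $(1,b/a]$. Let $g(\theta)=\theta-\ln(1+\theta)$, which is nonnegative and increasing.

The functions $h\mapsto ae^h$ and $h\mapsto g(ae^h)$ are increasing and convex. For the second, the derivative is $\theta^2/(1+\theta)$ at $\theta=ae^h$, and this increases with $h$. Since $\theta_i\ge ae^{h_i}$, Jensen's inequality gives

$$\sum_{\text{new}}\theta_i\ge Na\rho,\qquad\sum_{\text{new}}g(\theta_i)\ge Ng(a\rho).\tag{11}$$

As $N=H'/\ln\rho$, the first inequality shows that $F-u\ge\Lambda_0(a,b)H'$.

*Step 3: the extra hypothesis in (ii).* For a new pair, the left limit satisfies $S(x_i-)\ge x_i$. Hence $S(x_i)/S(x_i-)\le1+\theta_i$. Multiplying over the new pairs and using $a<1$, we get

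$$\sum_{\text{new}}\ln(1+\theta_i)\ge\ln\frac{S(X')}{S(X)}\ge H-\ln u\ge H'.$$

Adding the second inequality of (11) gives $F-u\ge N(\ln\rho+g(a\rho))$. Together with the first inequality of (11), this gives

$$F-u\ge N\max\{a\rho,\ \ln\rho+g(a\rho)\}=H'\Phi_a(\rho)\ge\Lambda(a,b)H'.$$

*Step 4: conclusion.* Let $\Lambda_*$ denote $\Lambda_0(a,b)$ in case (i) and $\Lambda(a,b)$ in case (ii). The bound $F-u\ge\Lambda_*H'$ also holds trivially when $H'\le0$. Hence

$$F\ge\Lambda_*H+u-\Lambda_*\ln(u/a).$$

The function $u-\Lambda_*\ln(u/a)$ is bounded below on $u>0$ by a constant depending only on $a$ and $b$. ∎

**Proof of Theorem 5.5.** Let $T$ be large, and put $G=G(T)$ and $d=\ln(16G)/(1-\gamma)$. Then $d=o(\ln T)$.

For an integer $t\in[\sqrt T,T]$, take $\tau=t$ and $\delta=16Gt^{\gamma-1}\le1/4$. Since $\gamma\ge1-\gamma$, every level $y$ satisfying (4) has $|y-\ln t|<d$.

We have $\sum_sP_0(N_s>0)\le t$ and there are infinitely many candidates. So some $s$ has $P_0(N_s>0)\le1/4$. Let $Q$ be the event that $N_s=0$ and no report with $|y-\ln t|<d$ arrives by round $t$. By (10),

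$$P_0(Q)\le4P_{\nu_{s,t,\delta}}(N_s=0)\le\frac{4Gt^\gamma}{\delta t}=\frac14 .$$

Thus, with probability at least $1/2$, a report with level in $(\ln t-d,\ln t+d)$ arrives by round $t\le T$.

Let $t$ range over the powers of $\lceil e^{2d}\rceil$ in $[\sqrt T,T]$. There are $\Omega(\ln T/d)$ of them. The corresponding intervals are disjoint and lie above $\frac14\ln T$. Hence $E_0[S_T]=\Omega(\ln^2T/d)$, and (5) completes the proof. ∎

**Proof of Theorem 5.6.**

*Step 1: parameters.* Let $a',b'$ be as in Lemma 5.2, and put $a''=a'/((1+\varepsilon)(1+2\varepsilon))$. By continuity, we can choose $\varepsilon$ small and then $H$ large so that

$$(1-\varepsilon)\big(\Lambda_0(a'',b')H-C(a'',b')\big)>\kappa(H+1).\tag{12}$$

Let $q$ be the number of times in (7). Choose integers

$$M>\frac{q\kappa}{\varepsilon^2},\qquad K>2+\frac{H+\ln(b'/a'')}{\ln(1+\varepsilon)}.$$

*Step 2: the class.* Use the default arm, $M$ candidates and $K$ probes. Block $k\ge0$ consists of the integer levels in $[(1+\varepsilon)^k,(1+\varepsilon)^{k+1})$, and it is owned by probe $k\bmod K$. A pull of a probe draws $V$ uniformly from $(0,1]$ and returns one report for each level $y\le1/V$ that the probe owns.

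The environments are $\nu_0$ and the $\nu_{s,\tau,\delta}$ with $s\le M$. Rewards and the contents of the signals are as before. The algorithm $A_n$ pulls the owner of level $y$ in place of $p_y$.

Each such pull still returns a level-$y$ report with probability $1/y$, so the proof of Lemma 5.1 applies unchanged. The set of levels returned by a pull has the same law in all environments, so (10) still holds. The proof of Lemma 5.2(ii) uses only (10) and the first $M$ candidates, so it applies too.

*Step 3: the bound.* Suppose the conclusion fails for some $\pi$. Then $R_t(\pi,\nu_0)\le\frac\kappa4\ln t$ for all large $t$. Apply Lemma 5.2(ii) with $D=\kappa/4$ at the times (7). For large $X$, the following holds with probability at least $1-\varepsilon$: for every $x\in[X,X']$, a report with level in $[a'x/(1+2\varepsilon),\,b'x]$ has arrived by time $e^x$.

Count a report only if its level is the least element of a block that meets $[a''X,b'X']$. By the choice of $K$, these blocks have different owners. So each pull of a probe returns at most one counted report, and adds at most $1$ in conditional expectation to the sum of the counted levels. Form the pairs $(\ln t,y)$ from the counted reports. As in (5) and (6), we get $E_0[F]\le\kappa(H+1)$ for large $X$.

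A report of level $y$ always arrives together with a report of the least level in its block, and that level is at least $y/(1+\varepsilon)$. On the event above, the counted pairs therefore satisfy the hypothesis of Lemma 5.3(i) with parameters $a''$ and $b'$. This gives

$$E_0[F]\ge(1-\varepsilon)\big(\Lambda_0(a'',b')H-C(a'',b')\big),$$

which contradicts (12). ∎

## References

- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. Gambling in a rigged casino: the adversarial multi-armed bandit problem. *FOCS*, 1995.
- P. Auer and R. Ortner. UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.
- L. Besson and E. Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971, 2018.
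- S. Bubeck, R. Munos and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 2011.
- A. R. Chaudhuri and S. Kalyanakrishnan. Regret minimisation in multi-armed bandits using bounded arm memory. *AAAI*, 2020.
- M. Chrobak, C. Kenyon, J. Noga and N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.
- R. Degenne and V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*, 2016.
- K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023. arXiv:2206.02326.
- A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 2022. arXiv:1805.05071.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019. arXiv:1905.10221.
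- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- D. Liau, E. Price, Z. Song and G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.
- P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.
- S. Rathod. On reducing the order of arm-passes bandit streaming algorithms under memory bottleneck. arXiv:2112.06130, 2021.
- H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the AMS*, 1952.
- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.
- A. Salomon and J.-Y. Audibert. Deviations of stochastic bandit regret. *ALT*, 2011.
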